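\documentclass{article}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tuned Rates without Tuning in Relative Scale\\ and Smooth Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic first-order methods reach their best rates when the step-size is matched to constants that are seldom known. Lezane and d'Aspremont proved convergence without these constants. To come within logarithmic factors of the tuned rates, they use a grid search with exact objective values. We give two algorithms that use only stochastic gradients and attain the tuned rates up to absolute constants. The first works in relative scale with a squared-norm regularizer. After a burn-in, its relative error is $O(\sqrt{\M/(\Gamma T)})$, although the oracle constant $\M$, the growth constant $\Gamma$ and the center of the growth condition are all unknown. The objective may be unbounded, and a second moment suffices for the optimal high-probability rate. The second algorithm reaches $O(LD^2/T^2+\sigma D/\sqrt T)$ for smooth objectives on a bounded set, with $L$, $\sigma$ and $D$ unknown. We complete the relative scale result with a matching lower bound on the rate and a proof that a burn-in is necessary.
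\end{abstract}

\section{Introduction}
This paper is about the cost of not knowing the constants of the problem
\begin{equation}
F_\star:=\min_{x\in\X}F(x),
\end{equation}
where $\X\subseteq\mathbb R^d$ is closed and convex and $F$ is convex and continuous. We denote a minimizer by $x_\star$. A query at $x$ returns a vector $g(x,\xi)$, computed from a fresh sample $\xi$, with mean $\bar g(x)$. Values of $F$ are never available. Gradients are measured in the dual $\|\cdot\|_*$ of a norm $\|\cdot\|$, and the regularizer $H$ is $1$-strongly convex for $\|\cdot\|$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only.

\subsection{Problem settings}
We study the first two of the three settings of Lezane and d'Aspremont \cite{LA}.

\textbf{Optimization in relative scale.} Here $H=\frac12|\cdot|^2$ for a norm $|\cdot|$. One example is $\|\cdot\|=\|\cdot\|_p$ and $|\cdot|=\|\cdot\|_p/\sqrt{p-1}$ with $1<p\le2$. Strong convexity implies $\|x\|\le|x|$, and hence $|\theta|_*\le\|\theta\|_*$ for the dual norms. The model is that of Nesterov and Rodomanov \cite{NR}.

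\begin{assumption}\label{ass}
There are $\Gamma,\M>0$, $\tau\in[0,\frac12]$ and $\hat x_0$ such that for all $x,y\in\X$,
\begin{align}
F(x)&\ge\Gamma H(x-\hat x_0),\label{growth}\\
\E\|g(x,\xi)\|_*^2&\le\M F(x),\label{moment}\\
F(y)&\ge(1-\tau)F(x)+\ip{\bar g(x)}{y-x}.\label{bias}
\end{align}
We write $\kappa:=\M/\Gamma$ and $R:=\sqrt{2F_\star/\Gamma}$.
\end{assumption}

Unbiased subgradients, as in \cite{LA}, correspond to $\tau=0$. In the Euclidean case, with $\M$, $\Gamma$ and $\hat x_0$ known, the expected error is of order $F_\star(\sqrt{\kappa/T}+\tau)$ \cite{NR}.

Theorem 3.1 of \cite{LA} assumes $F\ge\Gamma(H-\min H)$ for an arbitrary strongly convex $H$. If $\|\cdot\|$ is Euclidean, this implies \eqref{growth} with $|\cdot|=\|\cdot\|$ and the same $\Gamma$. Section \ref{sec-general} treats arbitrary regularizers in other norms.

\textbf{Minimizing smooth convex functions.} Here $H$ is any continuous regularizer, normalized by $\min_\X H=0$. We assume that $\bar g=\nabla F$ and that for all $x,y\in\X$,
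\begin{equation}\label{smooth}
\|\nabla F(x)-\nabla F(y)\|_*\le L\|x-y\|,\qquad
\E\|g(x,\xi)-\nabla F(x)\|_*^2\le\sigma^2,\qquad H(x)\le D^2 .
\end{equation}
With known constants, the optimal rate is $LD^2/T^2+\sigma D/\sqrt T$ \cite{NY,Lan}. In \cite{LA}, $D$ bounds the norm diameter of $\X$ and $\sqrt{H(x_\star)}$. For Euclidean norms this gives the last condition in \eqref{smooth}, with $H$ half the squared distance to the starting point. For other norms our $D$, which is the usual size of $\X$ measured by $H$, can be larger than theirs.

\subsection{Related work}

\subsubsection{Oblivious step-sizes.}
The closest work is \cite{LA}. Its fixed polynomial schedules give the leading terms $(\M+1/\Gamma)F_\star/\sqrt T$ and $(\sigma^2+D^2)/\sqrt T$, which can exceed the tuned ones by an arbitrary factor. A grid search restores the balance between the constants, at the price of exact evaluations of $F$ and of logarithmic factors. The relative scale results also require $F$ to be bounded on $\X$.

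\subsubsection{Searching for the distance to the optimum.}
Carmon and Hinder \cite{CH22} tune the step-size by bisection. Attia and Koren \cite{AK} enlarge a ball until it contains all the iterates. The methods of \cite{DoG,DADA,UDoG} use the distance already travelled, and Zhao et al.\ \cite{Zhao} compute a search range and then select with noisy function values. These methods compete with the initial distance to $x_\star$, which is a more demanding benchmark than $R$ or $D$. Their leading terms carry logarithmic or doubly logarithmic factors, and their stochastic guarantees assume bounded or sub-Gaussian noise.

For that benchmark a loss is unavoidable \cite{CH24,AK,KJ}. Under a second moment assumption, it is polynomial in the uncertainty on the constants \cite{CH24}. Our main result shows that the relative scale rate suffers no such loss.

\subsubsection{Adaptive accelerated methods.}
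On bounded sets, optimistic methods adapt to $L$ and $\sigma$ when $D$ is given \cite{Cut,UniX,Jou}. The remaining dependence on $D$ is pointed out in \cite{RJS}. U-DoG \cite{UDoG} removes it up to logarithmic factors, and adaptive diameter estimates for variational inequalities are considered in \cite{CRSN}. Ji and Lan \cite{JL} handle unbounded domains using mini-batches and sampled smoothness estimates, whose variance enters their bounds.

\subsection{Our contributions}
Our step-sizes depend on the observed gradients and on none of the problem constants. Table \ref{tab} compares the resulting rates.

\subsubsection{The tuned rate in relative scale.}
Theorem \ref{thm-main} gives relative error $O(\sqrt{\kappa/T})$ in expectation and $O(\sqrt{\kappa\log(1/\delta)/T})$ with probability $1-\delta$. The uncertainty on the scale of the problem affects only a lower-order term. The main new ingredient is a way to double the radius of dual averaging while carrying over a saved dual vector. The costs of the successive radii then telescope.

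\subsubsection{The tuned accelerated rate.}
Theorem \ref{thm-smooth} gives the optimal smooth rate at every iteration. The algorithm has no numerical input. It learns $D$ through one linear minimization per iteration.

\subsubsection{Optimality and limitations.}
Section \ref{sec-lower} shows that the leading term of Theorem \ref{thm-main} is optimal even with known constants. When the scale is known up to a factor $2^K$, our burn-in is $O((1+\kappa)K^2)$, whereas we only prove that $\Omega(\kappa K)$ is necessary. In relative scale, arbitrary regularizers in non-Euclidean norms cost us a factor $\sqrt{\log\log T}$. We do not treat the relatively smooth setting of \cite{LA}, and we have not optimized the absolute constants.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|c|c|c|l|}
\hline
Class & Constants used & Values of $F$ & Leading terms\\ \hline\hline
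Relative scale & $\M,\Gamma,\hat x_0$ & no & $F_\star\sqrt{\kappa/T}$ \cite{NR}\\
 & none & no & $F_\star(\M+1/\Gamma)/\sqrt T$ \cite{LA}\\
 & none & exact & $F_\star\sqrt{\kappa\log(T)/T}$ \cite{LA}\\
 & none & no & $F_\star\sqrt{\kappa/T}$ (Corollary \ref{cor-main})\\ \hline
Smooth & $D$ & no & $LD^2/T^2+\sigma D/\sqrt T$ \cite{UniX}\\
 & none & exact & $LD^2\log^2(T)/T^{2-\frac{2}{n+2}}+\sigma D\sqrt{\log(T)/T}$ \cite{LA}\\
 & lower bound on $D$ & no & $(LD^2/T^2+\sigma D/\sqrt T)\cdot\mathrm{polylog}$ \cite{UDoG}\\
 & none & no & $LD^2/T^2+\sigma D/\sqrt T$ (Theorem \ref{thm-smooth})\\ \hline
\end{tabular}
\caption{Rates with unbiased oracles. The degree $n$ of the schedule in \cite{LA} is treated as a constant.}\label{tab}
\end{table}

\subsection{Applications to semidefinite programming}
The following example comes from \cite{NR}. Let $Y(x)=\mathcal A(x)-Y_0$ be a matrix with $n$ rows, where $\mathcal A$ is linear and injective. Take
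\[
F(x)=\lambda_{\max}\big(Y(x)Y(x)^\top\big),\qquad \|x\|=|x|=\|\mathcal A(x)\|_F .
\]
Using $O(\log(n)/\sqrt\tau)$ matrix-vector products, the randomly started Lanczos method returns a unit vector $u$ with $\E\|Y(x)^\top u\|_2^2\ge(1-\tau)F(x)$ \cite{KW}. The gradient at $x$ of the convex minorant $\|Y(\cdot)^\top u\|_2^2$ of $F$ then satisfies \eqref{moment} with $\M=4$, and also \eqref{bias}.

Let $\varrho\le n$ be the supremum over $\X$ of the stable rank $\|Y(x)\|_F^2/F(x)$. Then \eqref{growth} holds with $\Gamma=2/\varrho$, where $\hat x_0$ minimizes $\|Y(\cdot)\|_F$ on $\X$. Theorem \ref{thm-main} therefore gives relative error $O(\sqrt{\varrho/T}+\tau)$ after the burn-in, without any estimate of $\varrho$.

\section{Preliminaries}
In this section Assumption \ref{ass} is in force. For $z\in\X$ and $r>0$, let $B(z,r):=\{x\in\X:|x-z|\le r\}$ and
\[
P_{z,r}(\theta,V):=\arg\min_{x\in B(z,r)}\Big\{\ip{\theta}{x}+\frac{\sqrt V}{r}H(x-z)\Big\},\qquad P_{z,r}(0,0):=z .
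\]
Our basic iteration is dual averaging \cite{Nes} with the scale-free weights of \cite{OP}:
\begin{equation}\label{da}
x_t=P_{z,r}(\theta_{t-1},V_{t-1}),\qquad\theta_t=\theta_{t-1}+g_t,\qquad V_t=V_{t-1}+\|g_t\|_*^2 .
\end{equation}
We call step $t$ \emph{interior} if $|x_t-z|<r$, and a \emph{boundary} step otherwise. At an interior step the ball constraint is inactive, so
\begin{equation}\label{opt}
\Big\langle\theta_{t-1}+\frac{\sqrt{V_{t-1}}}{r}\nabla H(x_t-z),\,u-x_t\Big\rangle\ge0\qquad\text{for all }u\in\X .
\end{equation}
If $H$ is not differentiable, $\nabla H(x_t-z)$ denotes a subgradient for which \eqref{opt} holds. In all cases $|\nabla H(x)|_*=|x|$.

\subsection{Useful Lemmas}
We begin with three elementary inequalities. First, for $a,b\ge0$ and $0\le s\le 2r$,
\begin{equation}\label{elem}
as-\frac{b}{2r}s^2\le3r\big(\sqrt{a^2+b^2}-b\big).
\end{equation}
Indeed, for $a>0$ the left side is at most $ra^2/\max\{a/2,2b\}\le3ra^2/(a+2b)$, and $a+2b\ge\sqrt{a^2+b^2}+b$.

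Second, \eqref{bias} and $\tau\le\frac12$ give
\begin{equation}\label{sub}
\ip{\bar g(x)}{x-u}\ge\tfrac12\big(F(x)-F(u)\big)-\tau F(u)\qquad\text{whenever }F(x)\ge F(u).
\end{equation}

Third, take $u=x_\star$ and $\Delta=|x-x_\star|$. By \eqref{moment}, the left side of \eqref{sub} is at most $\Delta\sqrt{\M F(x)}\le\Delta\sqrt{\M F_\star}+\M\Delta^2+(F(x)-F_\star)/4$. Hence
\begin{equation}\label{upper}
F(x)-F_\star\le4\tau F_\star+4\Delta\sqrt{\M F_\star}+4\M\Delta^2 .
\end{equation}

Part (i) of the next lemma is the standard regret bound with a warm start. Part (ii) extends it to comparators outside the ball.

\begin{lemma}\label{lem-da}
Run \eqref{da} for $n$ steps with arbitrary vectors $g_t$, from a pair satisfying $|\theta_0|_*\le\sqrt{2V_0}$.
\begin{enumerate}
\item[(i)] For all $u\in B(z,r)$, we have $\sum_{t=1}^n\ip{g_t}{x_t-u}\le7r\sqrt{V_n}$.
\item[(ii)] Suppose that step $n$ is interior, and let $\tilde\theta:=g_n-\frac{\sqrt{V_{n-1}}}{r}\nabla H(x_n-z)$. Then $|\tilde\theta|_*\le\sqrt{2V_n}$, and for all $u\in\X$,
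\[
\sum_{t=1}^n\ip{g_t}{x_t-u}\le10r\sqrt{V_n}+\ip{\tilde\theta-\theta_0}{z-u}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi(\theta,V):=\min_{x\in B(z,r)}\{\ip{\theta}{x-z}+\frac{\sqrt V}{r}H(x-z)\}$, which is nondecreasing in $V$. Strong convexity and \eqref{elem} give
\begin{align*}
\psi(\theta_t,V_t)-\psi(\theta_{t-1},V_{t-1})
&\ge\ip{g_t}{x_t-z}-\max_{0\le s\le2r}\Big\{s\|g_t\|_*-\frac{\sqrt{V_{t-1}}}{2r}s^2\Big\}\\
&\ge\ip{g_t}{x_t-z}-3r\big(\sqrt{V_t}-\sqrt{V_{t-1}}\big).
\end{align*}
At the two ends we have
\[
\psi(\theta_0,V_0)\ge-r\sqrt{2V_0},\qquad
\psi(\theta_n,V_n)\le\sum_t\ip{g_t}{u-z}+r\sqrt{2V_0}+\frac r2\sqrt{V_n}.
\]
Summing over $t$ proves (i), since $3+\frac12+2\sqrt2\le7$.

For (ii), first note that $|\tilde\theta|_*\le\|g_n\|_*+\sqrt{V_{n-1}}\le\sqrt{2V_n}$. Condition \eqref{opt} reads $\ip{\theta_n-\tilde\theta}{x_n-u}\le0$. Applying (i) with comparator $x_n$,
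\[
\sum_t\ip{g_t}{x_t-u}=\sum_t\ip{g_t}{x_t-x_n}+\ip{\theta_n-\theta_0}{x_n-u}
\le7r\sqrt{V_n}+\ip{\tilde\theta-\theta_0}{x_n-u}.
\]
It remains to use $\ip{\tilde\theta-\theta_0}{x_n-z}\le2r\sqrt{2V_n}$.
\end{proof}

We also need a solver on a fixed ball that is reliable under an unknown second moment. The procedure $\textsc{Solve}(z,r,n,k)$ makes $2k-1$ independent runs of \eqref{da}. Each run has $n$ steps, starts from $(\theta_0,V_0)=(0,0)$ and uses $g_t=g(x_t,\xi_t)$. The procedure keeps the $k$ runs with the smallest $V_n$ and returns the average of all their iterates. Its analysis uses an exponential supermartingale of the kind introduced by Bercu and Touati \cite{BT}.

\begin{lemma}\label{lem-solve}
Let $\phi:=\min_{B(z,r)}F$, and let $\bar x$ be the output of $\textsc{Solve}(z,r,n,k)$. With probability at least $1-4^{-k}$,
\[
\sqrt{F(\bar x)}\le(1+2\tau)\sqrt\phi+120\,r\sqrt{\M/n}.
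\]
For $k=1$, the same bound holds for $\sqrt{\E F(\bar x)}$.
\end{lemma}

\begin{proof}
Let $u$ minimize $F$ on the ball. For a single run, write
\[
V=V_n,\qquad X_t=\ip{g_t}{x_t-u},\qquad Y=\sum_t\big(F(x_t)-\phi\big)\ge0 .
\]
By \eqref{sub} and Lemma \ref{lem-da}(i), $\E Y\le2\tau n\phi+14r\sqrt{\E V}$. By \eqref{moment}, $\E V\le\M(n\phi+\E Y)<\infty$. Together these yield
\begin{equation}\label{mean}
\sqrt{\E V}\le s:=\sqrt{2\M n\phi}+14\M r,\qquad\E Y\le2\tau n\phi+14rs .
\end{equation}
Call a run \emph{regular} if $V\le16s^2$. By Markov's inequality, the probability that $k$ or more runs are not regular is at most $2^{2k-1}16^{-k}=4^{-k}/2$. Outside this event, all the kept runs are regular.

Let $\lambda=1/(4rs)$, and let $\E_t$ be the expectation given the past of step $t$. The inequality $e^{w-w^2/2}\le1+w+w^2/2$ holds for all real $w$, so
\[
\E_t\exp\big(-\lambda X_t-\lambda^2X_t^2/2\big)\le\exp\big(-\lambda\E_tX_t+\lambda^2\E_tX_t^2/2\big).
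\]
We iterate this bound and use $X_t^2\le4r^2\|g_t\|_*^2$, \eqref{moment} and \eqref{sub}. The result is
\[
\E\exp\Big(\lambda\Big(\frac Y2-\tau n\phi\Big)-\lambda\sum_tX_t-\frac{V+\M n\phi+\M Y}{8s^2}\Big)\le1 .
\]
For a regular run, $\lambda\sum_tX_t\le7$ and $(V+\M n\phi)/(8s^2)\le3$. Moreover $\M Y/(8s^2)\le\lambda Y/28$. Therefore
\[
\E\big[e^{\lambda(Y/3-\tau n\phi)}\mathbf 1\{\text{the run is regular}\}\big]\le e^{10}.
\]
Fix a set of $k$ runs. By independence, the probability that they are all regular and that their average of $\lambda(Y/3-\tau n\phi)$ exceeds $13$ is at most $e^{-3k}\le16^{-k}$. There are at most $2^{2k-1}$ such sets. So with probability at least $1-4^{-k}$, the average of $Y$ over the kept runs is at most $3\tau n\phi+156rs$. By convexity,
\[
F(\bar x)\le(1+3\tau)\phi+156\sqrt2\,r\sqrt{\M\phi/n}+2184\,\M r^2/n ,
\]
which implies the first claim. The second follows in the same way from \eqref{mean}.
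\end{proof}

\section{Dual Averaging with a Growing Radius}

\subsection{Relative scale setting}
Lemma \ref{lem-solve} gives the tuned rate as soon as we have a ball of radius $O(R)$ containing a nearly optimal point. Trying $K$ radii in separate runs would divide the budget by $K$. Algorithm \ref{alg-radius} passes through all of them in a single run.

It saves a dual vector $\tilde\theta$ at every interior step. After $m$ boundary steps, it doubles the radius and resumes from the last saved vector. Once the radius is much larger than $R$, the growth condition makes boundary steps rare, and the doubling stops.

\begin{algorithm}[H]
\caption{$\textsc{Radius}(z,N,K)$}\label{alg-radius}
\begin{algorithmic}
\State Set $J=2K+2$, $m=\lfloor N/J^2\rfloor$, $r=2^{-K}$, $\theta=\tilde\theta=0$, $V=0$, $\mathrm{count}=0$
\For{$1\le t\le N$}
\State Compute $x_t=P_{z,r}(\theta,V)$ and query $g_t=g(x_t,\xi_t)$
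\State \textbf{if} $|x_t-z|<r$ \textbf{then} $\tilde\theta\gets g_t-\frac{\sqrt V}{r}\nabla H(x_t-z)$ \textbf{else} $\mathrm{count}\gets\mathrm{count}+1$
\State $\theta\gets\theta+g_t$, \quad $V\gets V+\|g_t\|_*^2$
\State \textbf{if} $\mathrm{count}=m$ \textbf{then} $r\gets2r$, \ $\theta\gets\tilde\theta$, \ $\mathrm{count}\gets0$
\State \textbf{if} $r=2^{K+2}$ \textbf{then} leave the loop
\EndFor
\State Output $S=r$
\end{algorithmic}
\end{algorithm}

The full method first finds a center by the halving scheme of Juditsky and Nesterov \cite{JN}. It then selects a radius by the median trick \cite{NY}, and finally solves the problem on the resulting ball.

\begin{algorithm}[H]
\caption{Parameter-free minimization in relative scale}\label{alg-main}
\begin{algorithmic}
\Require Budget $T$, starting point $x_1\in\X$, integers $K\ge1$ (range) and $k\ge1$ (confidence)
\State Set $k_0=4K+k$, $n_0=\lfloor T/(12Kk_0)\rfloor$, $N=\lfloor T/(6k)\rfloor$, $z_0=x_1$
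\For{$0\le i<2K$}
\State $z_{i+1}=\textsc{Solve}(z_i,2^{K-i},n_0,k_0)$
\EndFor
\State Set $z=z_{2K}$, and let $S$ be the median of $2k-1$ independent calls to $\textsc{Radius}(z,N,K)$
\State Output $x_{out}=\textsc{Solve}(z,S,N,k)$
\end{algorithmic}
\end{algorithm}

Each of the three stages makes at most $T/3$ queries.

\begin{theorem}\label{thm-main}
There is an absolute constant $C\ge1$ with the following property. Suppose that Assumption \ref{ass} holds and that
\[
|x_1-x_\star|\le2^K,\qquad R\ge2^{-K},\qquad\tau\le\frac1{10K},\qquad T\ge C(1+\kappa)kK^2 .
\]
Then, with probability at least $1-2^{-k}$, the output of Algorithm \ref{alg-main} satisfies
\begin{equation}\label{rate}
F(x_{out})-F_\star\le CF_\star\left(\sqrt{\frac{\kappa k}{T}}+\frac{\kappa kK^2}{T}+\tau\right).
\end{equation}
If $k=1$ and $K\ge\log_2T$, the same bound holds for $\E F(x_{out})-F_\star$.
\end{theorem}

The core of the proof is the next lemma, which says that $S$ is neither too large nor too small.

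\begin{lemma}\label{lem-radius}
Suppose that $R\ge2^{-K}$, $\tau\le1/(10K)$, $F(z)\le81F_\star$ and $|z-x_\star|\le2^{K+2}$. Suppose also that $m\ge C_1(1+\kappa)$ for a large enough absolute constant $C_1$. Let
\[
\varepsilon:=\sqrt{\kappa/N}+\kappa/m+\tau,\qquad\phi(r):=\min_{B(z,r)}F .
\]
Then the output of Algorithm \ref{alg-radius} satisfies
\[
\frac{\M}{N}\,\E S^2\lesssim\varepsilon^2F_\star,\qquad\E\phi(S)-F_\star\lesssim\varepsilon F_\star .
\]
\end{lemma}

\begin{proof}
Let $G:=\sqrt{\M NF_\star}$ and $\Delta:=|z-x_\star|$. By \eqref{growth}, $|z-\hat x_0|\le9R$ and $|x_\star-\hat x_0|\le R$, so $\Delta\le10R$. We have $\varepsilon\le3$, and the definition of $R$ gives
\begin{equation}\label{ident}
\M R=G\sqrt{2\kappa/N},\qquad RG/N=F_\star\sqrt{2\kappa/N}.
\end{equation}
For $0\le j<J$, let \emph{level} $j$ be the set $I_j$ of steps made with radius $r_j=2^{j-K}$. By Lemma \ref{lem-da}(ii) and induction, each level is a run of \eqref{da} from a pair with $|\theta|_*\le\sqrt{2V}$. The level of step $t$, and whether that step is interior, are determined before $g_t$ is drawn. From now on $V$ denotes the final value of that variable. Define
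\[
Y_j:=\sum_{t\in I_j}\big(F(x_t)-\phi(r_j)\big),\qquad Y:=\sum_jY_j,\qquad a:=\M\sqrt{\E S^2},\qquad b:=\sqrt{\E V}.
\]
Every term of $Y_j$ is nonnegative. Both $a$ and $b$ are finite because the radius is capped.

\emph{Step 1: the radius is not too large.} We apply \eqref{sub} and Lemma \ref{lem-da}(i) to a fixed minimizer of $F$ on $B(z,r_j)$. Since $\phi(r_j)\le81F_\star$,
\begin{equation}\label{level}
\E Y_j\le162\,\tau F_\star\E|I_j|+14r_j\,\E\big[\sqrt V\,\mathbf 1\{r_j\le S\}\big].
\end{equation}
The radii $r_j\le S$ sum to at most $2S$, so Cauchy--Schwarz gives $\M\E Y\lesssim\tau G^2+ab$. By \eqref{moment}, $b^2\le81G^2+\M\E Y\lesssim G^2+ab$, and therefore
\begin{equation}\label{b}
b\lesssim G+a .
\end{equation}

Suppose that $S\ge40R$. Since $r_0\le R$, the level of radius $r=S/2\ge20R$ was completed, so it contains $m$ boundary steps. For this level $\phi(r)=F_\star$. Each of its boundary iterates satisfies $|x_t-\hat x_0|\ge r-9R\ge r/2$, so \eqref{growth} gives
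\[
F(x_t)-F_\star\ge\frac\Gamma2\Big(\frac{r^2}4-R^2\Big)\ge\frac{\Gamma r^2}{10}.
\]
Thus, in all cases, $S^2\le1600R^2+40Y/(m\Gamma)$. We multiply by $\M^2$, take expectations, and use \eqref{ident} and \eqref{b}:
\[
a^2\lesssim\frac\kappa NG^2+\frac\kappa m\big(\tau G^2+aG+a^2\big)\lesssim\varepsilon^2G^2+\varepsilon aG+\frac\kappa ma^2 .
\]
For $C_1$ large enough, the last term is absorbed by the left side. Hence $a\lesssim\varepsilon G$, which is the first claim. By \eqref{b}, we also have $b\lesssim G$.

\emph{Step 2: telescoping over the levels.} If $S\ge\Delta$, then $\phi(S)=F_\star$. Consider now the event $S<\Delta$. On this event the loop performs all $N$ steps, and all their levels belong to the deterministic set $\mathcal J:=\{j:r_j<\Delta\}$.

Let $I_j'$ consist of the steps of level $j$ up to and including its last interior step, with $I_j'=\emptyset$ if there is none. Let $I'=\bigcup_jI_j'$. Only boundary steps have been removed, at most $m$ per level, so $|I'|\ge N-Jm\ge N/2$.

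Let $\theta^0=0$, and let $\theta^{j+1}$ be the value of $\tilde\theta$ at the end of level $j$. Level $j$ starts from $\theta^j$, so Lemma \ref{lem-da}(ii) gives
\[
\sum_{t\in I_j'}\ip{g_t}{x_t-x_\star}\le10r_j\sqrt V+\ip{\theta^{j+1}-\theta^j}{z-x_\star}.
\]
This also holds when $I_j'$ is empty, because then $\theta^{j+1}=\theta^j$. When we sum over the levels, the last terms telescope:
\[
\sum_{t\in I'}\ip{g_t}{x_t-x_\star}\le20S\sqrt V+\Delta\sqrt{2V}\le22\Delta\sqrt V .
\]
Set $\zeta_t:=\ip{\bar g(x_t)-g_t}{x_t-x_\star}$. Every iterate satisfies $F(x_t)\ge\phi(S)$, so \eqref{sub} gives, on the event $S<\Delta$,
\begin{equation}\label{cert}
\frac N4\big(\phi(S)-F_\star\big)\le\tau NF_\star+22\Delta\sqrt V+\sum_{t\in I'}\zeta_t .
\end{equation}

\emph{Step 3: the noise.} Membership in $I'$ depends on the future, so the last sum need not have mean zero. However, $I'$ consists of all the interior steps together with, for each level, an initial segment of the boundary steps of that level.

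Let $Z$ be the sum of $\zeta_t$ over the interior steps of the levels in $\mathcal J$. For $j\in\mathcal J$, let $Z_j$ be the largest absolute value of the partial sums of $\zeta_t$ over the boundary steps of level $j$. These variables are defined on the whole probability space. On the event $S<\Delta$,
\[
\sum_{t\in I'}\zeta_t\le|Z|+\sum_{j\in\mathcal J}Z_j .
\]
The sums defining $Z$ and $Z_j$ are martingales. At levels in $\mathcal J$ we have $|x_t-x_\star|\le2\Delta$, so $\E_t\zeta_t^2\le4\Delta^2\E_t\|g_t\|_*^2$. It follows that $\E|Z|\le2\Delta b$. Doob's $L^2$ inequality, \eqref{moment} and \eqref{level} give
\[
\E Z_j\le4\Delta\sqrt{\M(81mF_\star+\E Y_j)}
\lesssim\Delta\Big(\sqrt{\M mF_\star}+\sqrt{\tau\M F_\star\E|I_j|}+\sqrt{\M r_jb}\Big).
\]
We sum these bounds using $|\mathcal J|\le J$, $\sum_j\sqrt{\E|I_j|}\le\sqrt{JN}$ and $\sum_{j\in\mathcal J}\sqrt{r_j}\lesssim\sqrt\Delta$:
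\[
\sum_{j\in\mathcal J}\E Z_j\lesssim\Delta\Big(J\sqrt{\M mF_\star}+\sqrt{\tau J}\,G+\sqrt{\M\Delta b}\Big)\lesssim RG .
\]
The last inequality uses $J^2m\le N$, $\tau J\le1$, $\M\Delta\lesssim G$ and $b\lesssim G$. Taking expectations in \eqref{cert}, we obtain $\E\phi(S)-F_\star\lesssim\tau F_\star+RG/N$. By \eqref{ident}, this proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
We have $k_0\le5Kk$. For $C$ large enough, the condition on $T$ therefore ensures that $n_0\ge1$, $120\sqrt{2\kappa/n_0}\le\frac14$ and $m\ge C_1(1+\kappa)$. The quantity $\varepsilon$ of Lemma \ref{lem-radius} is then within an absolute factor of the bracket in \eqref{rate}.

\emph{The center.} Let $\rho_i=2^{K-i}$ and $w(x)=\sqrt{2F(x)/\Gamma}$. Then $w(x_\star)=R$, and \eqref{growth} gives $|x-x_\star|\le w(x)+R$. We always have $|z-x_\star|\le2^K+\sum_i\rho_i\le2^{K+2}$. By Lemma \ref{lem-solve}, outside an event of probability at most $2K4^{-k_0}\le4^{-3K-k}$,
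\[
w(z_{i+1})\le(1+2\tau)\min_{B(z_i,\rho_i)}w+\rho_i/4\qquad\text{for all }i<2K .
\]
If $x_\star\in B(z_i,\rho_i)$ and $\rho_i\ge10R$, it follows that $|z_{i+1}-x_\star|\le2.2R+\rho_i/4\le\rho_{i+1}$.

Let $i_0$ be the first index with $\rho_{i_0}<10R$. It exists because $\rho_{2K-1}\le2R$, and by induction $x_\star\in B(z_{i_0},\rho_{i_0})$. For $i>i_0$, we bound the minimum above by $w(z_i)$. This gives
\[
w(z)\le(1+2\tau)^{2K}\big(R+\rho_{i_0}/2\big)\le6e^{0.4}R\le9R,
\]
that is, $F(z)\le81F_\star$. We condition on such a center $z$, for which Lemma \ref{lem-radius} applies.

\emph{High probability.} By Markov's inequality, there is an absolute constant $C_2$ such that each call to \textsc{Radius} falls, with probability at least $15/16$, in the set
\[
\big\{r:\ \M r^2/N\le C_2\varepsilon^2F_\star,\quad\phi(r)\le(1+C_2\varepsilon)F_\star\big\}.
\]
This set is an interval because $\phi$ is nonincreasing. It contains the median unless $k$ calls miss it, which has probability at most $4^{-k}/2$. When it contains the median, Lemma \ref{lem-solve} gives $\sqrt{F(x_{out})}\le(1+O(\varepsilon))\sqrt{F_\star}$ with probability at least $1-4^{-k}$. The three failure probabilities add up to at most $2\cdot4^{-k}\le2^{-k}$, which proves \eqref{rate}.

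\emph{Expectation.} Let $k=1$. Lemma \ref{lem-solve}, Minkowski's inequality and Lemma \ref{lem-radius} give, conditionally on a center with $F(z)\le81F_\star$,
\[
\sqrt{\E F(x_{out})}\le(1+2\tau)\sqrt{\E\phi(S)}+120\sqrt{\M\,\E S^2/N}\le(1+O(\varepsilon))\sqrt{F_\star}.
\]
For any other center we still have $|x_{out}-x_\star|\le2^{K+3}\le8\cdot4^KR$. Then \eqref{upper} gives $F(x_{out})-F_\star\lesssim F_\star(\tau+4^K\sqrt\kappa+16^K\kappa)$. This case has probability at most $4^{-3K}$. Since $4^{-K}\le T^{-2}$, it contributes $O(\varepsilon F_\star)$ to the expectation.
\end{proof}

Because $K$ is absent from the leading term, it can be chosen generously as a function of $T$ alone.

\begin{corollary}\label{cor-main}
Let Assumption \ref{ass} hold with $\tau=0$ and $F_\star>0$. For $T\ge2$, take $k=1$ and $K=\lceil4\log_2T\rceil$. If $T^4\ge\max\{|x_1-x_\star|,1/R\}$ and $T\ge C(1+\kappa)K^4$, then
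\[
\E F(x_{out})-F_\star\le2C\,F_\star\sqrt{\frac{\M}{\Gamma T}} .
\]
\end{corollary}

\begin{proof}
The hypotheses of Theorem \ref{thm-main} hold, and $T\ge\kappa K^4$ gives $\kappa K^2/T\le\sqrt{\kappa/T}$.
\end{proof}

\subsection{Arbitrary regularizers}\label{sec-general}
Now let $H$ be any continuous function that is $1$-strongly convex on $\X$. After a translation and a restriction to the span of $\X$, we may assume that $\min_\X H=H(0)=0$ and that $\X$ spans $\mathbb R^d$. We replace $H$ by a squared norm that works at many scales at once, in the spirit of Pisier's renorming theorem \cite{Pis}. The resulting guarantee counts oracle calls only, since the new proximal step may be more expensive.

\begin{lemma}\label{lem-norm}
Let $K\ge1$ be an integer, $\Lambda=1+\log(4K+2)$ and $c=1152$. There is a norm $|\cdot|$, built from $H$, $\X$ and $K$, such that $\frac12|\cdot|^2$ is $1$-strongly convex for $\|\cdot\|$ and
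\[
\tfrac12|x|^2\le c\Lambda\big(H(x)+4^{-K}\big)\qquad\text{for all $x\in\X$ with }H(x)\le4^K .
\]
\end{lemma}

\begin{proof}
For each integer $j\in[-K,K]$, let $U_j=2^{-j}\{x\in\X:H(x)\le4^j\}$. This set spans $\mathbb R^d$ and lies in the $\|\cdot\|$-ball of radius $\sqrt2$. Let $\omega_j$ be its support function, and let
\[
\psi_j(\theta)=\max_{x\in U_j}\big\{\ip\theta x-4^{-j}H(2^jx)\big\}.
\]
As the conjugate of a $1$-strongly convex function on $U_j$, the function $\psi_j$ is $1$-smooth and $\sqrt2$-Lipschitz for $\|\cdot\|_*$. It satisfies $\max\{0,\omega_j-1\}\le\psi_j\le\omega_j$. Define the norm $\omega(\theta)=\max_{j,\pm}\omega_j(\pm\theta)$ and the even convex function
\[
\Psi(\theta)=1+\log\sum_j\big(e^{\psi_j(\theta)}+e^{\psi_j(-\theta)}\big).
\]
Then $\max\{\Lambda,\omega\}\le\Psi\le\Lambda+\omega$. Along any line whose direction $h$ has $\|h\|_*=1$, the derivative $\Psi'$ is Lipschitz, $|\Psi'|\le\sqrt2$, and $\Psi''\le3$ almost everywhere.

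Let $\nu(\theta)=\inf_{s>0}s\Psi(\theta/s)^2$. It is even and positively homogeneous, and it is convex because it is a partial infimum of a perspective function. We have $s\Psi(\theta/s)^2\ge\omega(\theta)\Psi(\theta/s)$. Together with the choice $s=\omega(\theta)/\Lambda$, this gives
\[
\Lambda\omega\le\nu\le4\Lambda\omega .
\]
So $\nu$ is a norm. For $\theta\ne0$ the infimum is attained, and the same inequalities show that the optimal $s$ satisfies $\Psi(\theta/s)\le4\Lambda$.

The function $t\mapsto s^2\Psi((\theta+th)/s)^4$ majorizes $\nu(\theta+th)^2$, with equality at $t=0$. Its second derivative is at most $12\Psi^3+24\Psi^2$, and this bound is at most $c\Lambda^3$ at $t=0$. Hence $q:=\nu^2/(c\Lambda^3)$ satisfies
\[
\limsup_{t\to0}\frac{q(\theta+th)+q(\theta-th)-2q(\theta)}{t^2}\le1 .
\]
This extends to $\theta=0$ because $q$ is quadratic on lines through the origin. By Schwarz's criterion on second symmetric derivatives, $t\mapsto q(\theta+th)-t^2/2$ is concave. Thus the convex function $q$ is $1$-smooth. Its conjugate is $1$-strongly convex and has the form $\frac12|\cdot|^2$ for a norm $|\cdot|$.

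Since $q\ge\omega^2/(c\Lambda)$, we have $\frac12|x|^2\le c\Lambda/4$ on every $U_j$. Given $x\in\X$ with $H(x)\le4^K$, take the smallest $j\ge-K$ such that $H(x)\le4^j$. Then $\frac12|x|^2\le c\Lambda4^{j-1}\le c\Lambda(H(x)+4^{-K})$.
\end{proof}

\begin{corollary}
Assume that $F\ge\Gamma H$ on $\X$, and that \eqref{moment} and \eqref{bias} hold with $\tau=0$. Let $T\ge16$ and $K=\lceil4\log_2T\rceil$. Suppose that $T^{-8}\le F_\star/\Gamma\le T^8$ and $T\ge C'(1+\kappa)K^5$, for a large enough absolute constant $C'$. Run Algorithm \ref{alg-main} on $\{x\in\X:H(x)\le4^K\}$ with the norm of Lemma \ref{lem-norm}, $x_1=0$, $k=1$ and range parameter $2K+7$. Then
\[
\E F(x_{out})-F_\star\lesssim F_\star\sqrt{\frac{\kappa\log\log T}{T}} .
\]
\end{corollary}

\begin{proof}
We have $4^{-K}\le F_\star/\Gamma\le4^K$. So the restricted set contains $x_\star$, and on it $\frac12|x|^2\le2c\Lambda F(x)/\Gamma$. This is \eqref{growth} with center $0$ and constant $\Gamma'=\Gamma/(2c\Lambda)$. The corresponding radius $R'$ satisfies $|x_\star|\le R'$ and $2^{-K}\le R'\le2^{2K+7}$. Theorem \ref{thm-main} applies with $\kappa'=2c\Lambda\kappa$, and its first term dominates by the condition on $T$.
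\end{proof}

\subsection{Accelerated dual averaging}
We turn to the smooth setting \eqref{smooth}, where no saved vector is needed. Every feasible point gives a lower bound on $D$, and we use the minimizer of the current linear model for this purpose. The rest of the method is the optimistic acceleration scheme of \cite{Cut,UniX,Jou}, with weights $\alpha_t=t$ and $A_t=t(t+1)/2$.

\begin{algorithm}[H]
\caption{Accelerated dual averaging with a growing radius}\label{alg-acc}
\begin{algorithmic}
\State Set $x_0=x_0^{ag}=\arg\min_\X H$, $\theta_0=0$, $V_0=r_0=0$
\For{$t=1,2,\dots$}
\State $x_t^{md}=(A_{t-1}x_{t-1}^{ag}+\alpha_tx_{t-1})/A_t$; query $\hat g_t$ at $x_t^{md}$; set $\hat\theta_t=\theta_{t-1}+\alpha_t\hat g_t$
\State Choose $y_t\in\arg\min_{x\in\X}\ip{\hat\theta_t}{x}$
\State $r_t=r_{t-1}$ if $H(y_t)\le r_{t-1}^2$, and $r_t=2\sqrt{H(y_t)}$ otherwise
\State $\beta_t=\sqrt{V_{t-1}}/r_t$, with $\beta_t=0$ if $r_t=0$
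\State $x_t=\arg\min_{x\in\X}\{\ip{\hat\theta_t}{x}+\beta_tH(x)\}$, with $x_t=y_t$ if $\beta_t=0$
\State $x_t^{ag}=(A_{t-1}x_{t-1}^{ag}+\alpha_tx_t)/A_t$; query $g_t$ at $x_t^{ag}$
\State $\theta_t=\theta_{t-1}+\alpha_tg_t$, \quad $V_t=V_{t-1}+\alpha_t^2\|g_t-\hat g_t\|_*^2$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-smooth}
Under \eqref{smooth}, Algorithm \ref{alg-acc} satisfies, for every $T\ge1$,
\[
\E F(x_T^{ag})-F_\star\lesssim\frac{LD^2}{T^2}+\frac{\sigma D}{\sqrt T}.
\]
\end{theorem}

\begin{proof}
By convexity and the identity $A_{t-1}(x_t^{ag}-x_{t-1}^{ag})=\alpha_t(x_t-x_t^{ag})$,
\[
A_tF(x_t^{ag})-A_{t-1}F(x_{t-1}^{ag})-\alpha_tF_\star\le\alpha_t\ip{\nabla F(x_t^{ag})}{x_t-x_\star}.
\]
The point $x_t$ is fixed before $g_t$ is drawn. Hence $A_T(\E F(x_T^{ag})-F_\star)\le\E\mathcal R$, where, with the convention $x_{T+1}:=x_\star$,
\[
\mathcal R:=\sum_{t=1}^T\alpha_t\ip{g_t}{x_t-x_\star}=\sum_{t=1}^T\ip{\theta_t}{x_t-x_{t+1}}
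\le\sum_{t=1}^T\Big(\ip{\hat\theta_t}{x_t-x_{t+1}}+e_t\delta_t\Big).
\]
Here $e_t:=\alpha_t\|g_t-\hat g_t\|_*\le\sqrt{V_T}$ and $\delta_t:=\|x_{t+1}-x_t\|$. Since $\|x-x_0\|\le\sqrt{2H(x)}$ on $\X$, we have $\delta_t\le3D$ for all $t\ge0$.

Split $\{1,\dots,T\}$ into maximal blocks on which $r_t$ is constant, and let $E$ be the set of last indices of these blocks. The radius is at most $2D$ and at least doubles at each change, so its distinct values sum to at most $4D$. The optimality of $x_t$ and $y_t$ gives $H(x_t)\le H(y_t)\le r_t^2$. Therefore $\delta_t\le3r_{t+1}$ for $t<T$, and
\begin{equation}\label{jumps}
\sum_{t\in E}\delta_t\le15D .
\end{equation}

For $t\notin E$, strong convexity gives
\[
\ip{\hat\theta_t}{x_t-x_{t+1}}\le\beta_t\big(H(x_{t+1})-H(x_t)\big)-\frac{\sqrt{V_{t-1}}}{4D}\delta_t^2 .
\]
This includes the case $r_t=0$, in which $\delta_t=0$. For $t\in E$, the definitions of $y_t$ and $x_t$ give
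\[
\ip{\hat\theta_t}{x_t-x_{t+1}}\le\ip{\hat\theta_t}{x_t-y_t}\le\beta_t\big(H(y_t)-H(x_t)\big).
\]
Within a block, $\beta_t$ is nondecreasing. As $H\ge0$, the terms involving $H$ in the block ending at $t$ sum to at most $\beta_tH(y_t)\le r_t\sqrt{V_T}$. Over all blocks, they sum to at most $4D\sqrt{V_T}$. Next, \eqref{elem} with $r=4D$ gives
\[
e_t\delta_t-\frac{\sqrt{V_{t-1}}}{8D}\delta_t^2\le12D\big(\sqrt{V_t}-\sqrt{V_{t-1}}\big).
\]
We use this for $t\notin E$, and \eqref{jumps} for $t\in E$, to obtain
\begin{equation}\label{reg}
\mathcal R\le31D\sqrt{V_T}-\frac1{8D}\sum_{t\notin E}\sqrt{V_{t-1}}\,\delta_t^2 .
\end{equation}

It remains to use smoothness. Let
\[
w_t=\alpha_t\big(\|g_t-\nabla F(x_t^{ag})\|_*+\|\hat g_t-\nabla F(x_t^{md})\|_*\big),\qquad W=\sum_{t=1}^Tw_t^2,
\]
so that $\E W\le4\sigma^2T^3$. Since $x_t^{ag}-x_t^{md}=\frac{\alpha_t}{A_t}(x_t-x_{t-1})$ and $\alpha_t^2\le2A_t$, we have $e_t\le2L\delta_{t-1}+w_t$.

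Let $t_0$ be the last index in $\{0,\dots,T\}$ with $V_{t_0}\le L^2D^2$. Let $Q$ be the sum of $\delta_t^2$ over the indices $t\notin E$ with $t_0+2\le t\le T$. By the triangle inequality in $\ell_2$ and \eqref{jumps},
\[
\sqrt{V_T}\le LD+2L\big(6D+15D+\sqrt Q\big)+\sqrt W .
\]
For the indices counted in $Q$, we have $\sqrt{V_{t-1}}>LD$. So \eqref{reg} yields
\[
\mathcal R\le31D\big(43LD+2L\sqrt Q+\sqrt W\big)-\frac{LQ}8\lesssim LD^2+D\sqrt W .
\]
Taking expectations and dividing by $A_T\ge T^2/2$ completes the proof.
\end{proof}

\section{Lower bounds}\label{sec-lower}
Both bounds below are one-dimensional, with $\tau=0$, $x_1=0$ and the absolute value as norm. The first is a classical two-point argument. The second adapts the rare-event construction of Carmon and Hinder \cite{CH24} to relative scale.

\begin{theorem}
Consider any randomized algorithm that makes at most $T$ gradient queries.
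\begin{enumerate}
\item[(i)] Let $\kappa>0$ and $1\le k\le T$. There is an instance with $\Gamma=R=1$, $\M=\kappa$ and $\hat x_0=0$ on which
\[
F(x_{out})-F_\star\ge F_\star\sqrt{\frac{\kappa k}{8T}}\qquad\text{with probability at least }\tfrac14e^{-k/4}.
\]
\item[(ii)] Let $\kappa\ge16$ and $K\ge1$. Suppose that $\E F(x_{out})\le\frac54F_\star$ on every instance on $\X=\mathbb R$ with $\M/\Gamma\le\kappa$, $|x_\star|\le2^K$ and $R\ge1$. Then $T\ge\kappa K/8$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\X=[-1,1]$, $G=\sqrt{\kappa/2}$ and $\gamma=\sqrt{k/(16T)}$. Define $F_\pm(x)=\frac12+\gamma G(1\pm x)$. The oracle returns $G$ with probability $(1\pm\gamma)/2$, and $-G$ otherwise. Both instances have the stated constants and $F_\star=\frac12$.

The Kullback--Leibler divergence between the laws of the $T$ answers is $T\gamma\log\frac{1+\gamma}{1-\gamma}\le4T\gamma^2=k/4$. The Bretagnolle--Huber inequality states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $A$ \cite[Chapter 2]{Tsy}. It gives
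\[
\mathbb P_+(x_{out}\ge0)+\mathbb P_-(x_{out}<0)\ge\tfrac12e^{-k/4}.
\]
On each of these two events, the corresponding gap is at least $\gamma G=F_\star\sqrt{\kappa k/(8T)}$.

(ii) Let $a=2^K$ and $F_1(x)=\frac1{2a}\big((x-a)^2+a^2\big)$, with exact gradients. This instance has $\hat x_0=x_\star=R=a$, $\Gamma=1/a$ and $\M=2/a$. The assumed guarantee reads $\E_1(x_{out}-a)^2\le a^2/4$. By the triangle inequality in $L^2$, it implies $\E_1x_{out}^2\ge a^2/4$.

Now let $F_0(x)=\frac12(x^2+1)$, for which $\Gamma=R=1$, and let $p=8/\kappa\le\frac12$. The oracle for $F_0$ returns $F_1'(x)=x/a-1$ with probability $1-p$, and $\big(x-(1-p)F_1'(x)\big)/p$ otherwise. It is unbiased, and its second moment is at most $\frac2p(|x|+1)^2\le\kappa F_0(x)$.

With probability at least $(1-p)^T\ge4^{-pT}$, every answer is of the first type, and the algorithm then behaves as it does on $F_1$. Hence $\E_0x_{out}^2\ge4^{K-pT}/4$. The guarantee for $F_0$ reads $\E_0x_{out}^2\le\frac14$, so $pT\ge K$.
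\end{proof}

Part (i) matches the leading term of \eqref{rate}, both in expectation and in its dependence on the confidence level. Part (ii) shows that, in expectation, the unknown scale must still be paid for in the burn-in. We leave open whether that cost is linear or quadratic in $K$.

\begin{thebibliography}{99}\small
\bibitem{AK} A.~Attia and T.~Koren. How free is parameter-free stochastic optimization? \emph{ICML}, 2024.
\bibitem{BT} B.~Bercu and A.~Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.}, 18, 2008.
\bibitem{CH22} Y.~Carmon and O.~Hinder. Making SGD parameter-free. \emph{COLT}, 2022.
\bibitem{CH24} Y.~Carmon and O.~Hinder. The price of adaptivity in stochastic convex optimization. \emph{COLT}, 2024.
\bibitem{CRSN} A.~Chakraborty, A.~Rodomanov, S.~U. Stich and A.~Nedi\'c. Universal extra-gradient method for stochastic variational inequalities. arXiv:2611.29407, 2026.
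\bibitem{Cut} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. \emph{ICML}, 2019.
\bibitem{DoG} M.~Ivgi, O.~Hinder and Y.~Carmon. DoG is SGD's best friend: a parameter-free dynamic step size schedule. \emph{ICML}, 2023.
\bibitem{JL} Y.~Ji and G.~Lan. Stochastic auto-conditioned fast gradient methods with optimal rates. arXiv:2604.06525, 2026.
\bibitem{Jou} P.~Joulani, A.~Raj, A.~Gy\"orgy and C.~Szepesv\'ari. A simpler approach to accelerated optimization: iterative averaging meets optimism. \emph{ICML}, 2020.
\bibitem{JN} A.~Juditsky and Yu.~Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. \emph{Stochastic Systems}, 4, 2014.
\bibitem{UniX} A.~Kavis, K.~Y. Levy, F.~Bach and V.~Cevher. UniXGrad: a universal, adaptive algorithm with optimal guarantees for constrained optimization. \emph{NeurIPS}, 2019.
\bibitem{KJ} A.~Khaled and C.~Jin. Tuning-free stochastic optimization. \emph{ICML}, 2024.
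\bibitem{UDoG} I.~Kreisler, M.~Ivgi, O.~Hinder and Y.~Carmon. Accelerated parameter-free stochastic optimization. \emph{COLT}, 2024.
\bibitem{KW} J.~Kuczy\'nski and H.~Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.}, 13, 1992.
\bibitem{Lan} G.~Lan. An optimal method for stochastic composite optimization. \emph{Math. Program.}, 133, 2012.
\bibitem{LA} C.~Lezane and A.~d'Aspremont. Oblivious stochastic composite optimization. arXiv:2306.17470, 2023.
\bibitem{DADA} M.~Moshtaghifar, A.~Rodomanov, D.~Vankov and S.~Stich. DADA: dual averaging with distance adaptation. arXiv:2501.10258, 2025.
\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nes} Yu.~Nesterov. Primal-dual subgradient methods for convex problems. \emph{Math. Program.}, 120, 2009.
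\bibitem{NR} Yu.~Nesterov and A.~Rodomanov. Gradient methods for stochastic optimization in relative scale. arXiv:2301.08352, 2023.
\bibitem{OP} F.~Orabona and D.~P\'al. Scale-free online learning. \emph{Theoret. Comput. Sci.}, 716, 2018.
\bibitem{Pis} G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.}, 20, 1975.
\bibitem{RJS} A.~Rodomanov, X.~Jiang and S.~Stich. Universality of AdaGrad stepsizes for stochastic optimization: inexact oracle, acceleration and variance reduction. arXiv:2406.06398, 2024.
\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Zhao} Y.~Zhao, Y.-H. Yan, A.~Attia, T.~Koren, L.~Zhang and P.~Zhao. Towards fully parameter-free stochastic optimization: grid search with self-bounding analysis. arXiv:2604.16888, 2026.
\end{thebibliography}

\end{document}
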